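# A short proof of the convergence theorem for the sequential parametric convex approximation method under a Slater condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the sequential parametric convex approximation method for differentiable programs with a convex objective and nonconvex inequality constraints. Suppose that the convex upper estimates of the constraints are differentiable, are exact at the current point and vary continuously with it, and that every auxiliary problem satisfies Slater's condition. Canelas, Carrasco and López proved that the iteration map is then closed and strictly decreases the objective outside the set of Karush-Kuhn-Tucker points. We give a short self-contained proof under the same hypotheses. Both assertions follow from one classical exact penalty inequality, proved by taking a single convex combination. No multiplier theorem, separation theorem or stability result for feasible sets is quoted.

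**Keywords** sequential parametric convex approximation · Slater condition · exact penalty · closed point-to-set map

## 1 Introduction

Canelas et al (2015) gave a convergence analysis of the Sequential Parametric Convex Approximation method (SPCA) of Beck et al (2010), an inner approximation scheme of the kind introduced by Marks and Wright (1978). The method applies to the problem

$$
\begin{cases}
\min\limits_{x\in\mathbb R^n} f(x)\\
\text{s.t.}\quad g_i(x)\le 0,\quad i=1,\dots,m,
\end{cases}
\tag{$P$}
$$

in which all functions are differentiable and $f,g_{p+1},\dots,g_m$ are convex. Each iteration replaces $g_1,\dots,g_p$ by convex upper estimates that are exact at the current point, and moves to a solution of the resulting convex problem.

The main result of Canelas et al (2015, Theorem 2) assumes that these estimates are differentiable and vary continuously, and that each convex problem has a strictly feasible point. It states that the iteration map is closed, and that it strictly decreases $f$ unless the current point is a Karush-Kuhn-Tucker (KKT) point of $(P)$. When the feasible set is compact, Zangwill's convergence theorem then shows that accumulation points of the iterates are KKT points.

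That proof uses Slater's condition twice: once to approximate the feasible points of a limiting convex problem, and once more, through a quoted theorem, to obtain Lagrange multipliers. Analyses of related methods likewise establish optimality for a limiting problem and then invoke a multiplier theorem, see (Hong et al 2011; Lu 2012; Razaviyayn 2014; Wang et al 2026).

In this paper we prove the same theorem by using Slater's condition for one inequality only (Lemma 1). This inequality holds at *every* point of $\mathbb R^n$, feasible or not. Hence we can pass to the limit in it at a fixed test point, which gives closedness. We can also differentiate it in any direction, which gives the multipliers.

The ingredients are classical. The inequality expresses the exact penalization of Eremin (1967) and Zangwill (1967), and the computation of a penalty parameter from a Slater point goes back to the latter. The same convex combination underlies the error bound of Robinson (1975). Deriving multiplier rules from exact penalties is the viewpoint developed by Burke (1991), and the least-norm vector in Lemma 2 is the usual steepest descent construction for minimax problems (Demyanov and Malozemov 1974). Exact penalization of the auxiliary problems of a difference-of-convex method is studied by Dolgopolik (2021, Section 4.5). Our contribution is the observation that this one inequality proves both halves of the theorem.

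The paper is arranged as follows. Section 2 contains the hypotheses, the proof and the consequence for accumulation points. Section 2.1 treats non-differentiable data under the additional assumption made by Canelas et al (2015), and Section 2.2 compares the proof with earlier ones. Conclusions are drawn in Section 3.

## 2 General Algorithm

Let $X$ be the feasible set of $(P)$, which is closed. Let $\Gamma$ be the set of KKT points of $(P)$, that is, of those $x\in X$ for which

$$
\nabla f(x)+\sum_{i\in I(x)}\lambda_i\nabla g_i(x)=0\quad\text{for some }\lambda_i\ge0,
\qquad I(x):=\{i\mid g_i(x)=0\}.
$$

For $i=1,\dots,p$ we are given continuous functions $G_i\colon\mathbb R^n\times Y\to\mathbb R$ and $\psi_i\colon\mathbb R^n\to Y$, where $Y$ is a parameter space and each $G_i(\cdot,y)$ is convex and differentiable. We write

$$
c_i(w,x):=\begin{cases}G_i(w,\psi_i(x)), & i\le p,\\ g_i(w), & i>p,\end{cases}
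\qquad c:=\max_{1\le i\le m}c_i,\qquad c^+:=\max\{c,0\}.
$$

Thus $c$ is continuous in $(w,x)$ and convex in $w$. The auxiliary problem at $x\in X$ is

$$
\begin{cases}
\min\limits_{w\in\mathbb R^n} f(w)\\
\text{s.t.}\quad c_i(w,x)\le0,\quad i=1,\dots,m,
\end{cases}
\tag{$P_x$}
$$

and $A(x)$ denotes its set of minimizers. The SPCA method starts from $x_0\in X$ and chooses $x_{k+1}\in A(x_k)$. The two hypotheses of Canelas et al (2015) read:

**Assumption 1** *For $i=1,\dots,p$, all $x\in\mathbb R^n$ and all $y\in Y$, we have $g_i(x)\le G_i(x,y)$, with equality when $y=\psi_i(x)$.*

**Assumption 2** *For each $x\in X$ there is $s\in\mathbb R^n$ with $c(s,x)<0$.*

Assumption 1 gives, for all $i$, $w$ and $x$,

$$
g_i(w)\le c_i(w,x),\qquad g_i(x)=c_i(x,x). \tag{1}
$$

So for $x\in X$ the feasible set of $(P_x)$ contains $x$ and is contained in $X$. In particular,

$$
z\in X\quad\text{and}\quad f(z)\le f(x)\qquad\text{for all } x\in X,\ z\in A(x). \tag{2}
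$$

The proof rests on the following inequality.

**Lemma 1** *Let $x\in X$, $z\in A(x)$ and $c(s,x)<0$. Then*

$$
f(z)\le f(w)+\rho\,c^+(w,x)\quad\text{for all }w\in\mathbb R^n,
\qquad\text{where }\ \rho:=\frac{f(s)-f(z)}{-c(s,x)}\ge0. \tag{3}
$$

*Proof* We have $\rho\ge 0$ because $s$ is feasible for $(P_x)$. Put $a=-c(s,x)>0$, $b=c^+(w,x)\ge0$ and $u=(aw+bs)/(a+b)$. By convexity, $(a+b)\,c(u,x)\le ab-ba=0$, so $u$ is feasible too. Therefore

$$
(a+b)f(z)\le(a+b)f(u)\le af(w)+bf(s).
$$

Subtract $bf(z)$ and divide by $a$. ∎

When the left-hand side of (3) equals $f(x)$, the inequality yields the KKT conditions.

**Lemma 2** *Under Assumption 1, let $x\in X$ and $\rho\ge0$ satisfy*

$$
f(x)\le f(w)+\rho\,c^+(w,x)\quad\text{for all }w\in\mathbb R^n. \tag{4}
$$

*Then $x\in\Gamma$.*

*Proof* Let $d$ be a vector of least Euclidean norm in the nonempty compact convex set

$$
D=\Big\{\nabla f(x)+\sum_{i\in I(x)}\lambda_i\nabla g_i(x)\ \Big|\ \lambda_i\ge0,\ \sum_{i\in I(x)}\lambda_i\le\rho\Big\}.
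$$

It suffices to show that $d=0$. For $v\in D$, the function $t\mapsto\|d+t(v-d)\|^2$ on $[0,1]$ is smallest at $0$, so $v^\top d\ge\|d\|^2$.

Let $H$ consist of $f$ and the functions $f+\rho\,c_i(\cdot,x)$, $i\in I(x)$. By (1), $c_i(\cdot,x)-g_i$ attains its minimum $0$ at $x$, so its gradient vanishes there. Hence every $h\in H$ satisfies $h(x)=f(x)$ and $\nabla h(x)\in D$. The functions $c_i(\cdot,x)$ with $i\notin I(x)$ are negative near $x$, so for small $t>0$ inequality (4) gives

$$
f(x)\le\max_{h\in H}h(x-td)\le f(x)-t\|d\|^2+o(t).
$$

Thus $d=0$. ∎

We recall two standard notions.

**Definition 1** The map $A$ is *closed* if the conditions $x_k\in X$, $z_k\in A(x_k)$, $x_k\to\bar x$ and $z_k\to\bar z$ imply $\bar z\in A(\bar x)$.

**Definition 2** The function $f$ is a *descent function* for $A$ and $\Gamma$ if $f(z)\le f(x)$ for all $x\in X$ and $z\in A(x)$, with strict inequality whenever $x\notin\Gamma$.

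We can now prove the main theorem.

**Theorem 1 (Canelas et al 2015, Theorem 2)** *Under Assumptions 1 and 2:*

*(a) $f$ is a descent function for $A$ and $\Gamma$;*

*(b) $A$ is closed.*

*Proof* (a) Let $x\in X$ and $z\in A(x)$. By (2), $f(z)\le f(x)$. If equality holds, then (3), with $s$ given by Assumption 2, is (4). So $x\in\Gamma$ by Lemma 2.

(b) Take sequences as in Definition 1. By continuity, $\bar x\in X$ and $c(\bar z,\bar x)\le0$. Choose $s$ with $c(s,\bar x)<0$. For large $k$ we have $c(s,x_k)<0$, so (3) holds for the pair $(x_k,z_k)$. Letting $k\to\infty$ with $s$ and $w$ fixed shows that it holds for $(\bar x,\bar z)$. For $w$ feasible for $(P_{\bar x})$ it reads $f(\bar z)\le f(w)$. Hence $\bar z\in A(\bar x)$. ∎

Since $z$ enters (3) only through the number $f(z)$, the same limit proves global convergence without Zangwill's theorem.

**Corollary 1** *Under Assumption 1, let $x_0\in X$ and $x_{k+1}\in A(x_k)$ for all $k$. If $\bar x$ is an accumulation point of $\{x_k\}$ and $c(s,\bar x)<0$ for some $s$, then $f(x_k)\downarrow f(\bar x)$ and $\bar x\in\Gamma$. In particular, under Assumptions 1 and 2 every accumulation point is a KKT point of $(P)$.*

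*Proof* By (2), the iterates lie in $X$, hence so does $\bar x$, and $\{f(x_k)\}$ is nonincreasing. A subsequence of these values tends to $f(\bar x)$, so the whole sequence does. Along a subsequence with $x_k\to\bar x$ we eventually have $c(s,x_k)<0$, and (3) holds for the pair $(x_k,x_{k+1})$. In the limit we obtain (4) at $\bar x$ with a finite $\rho\ge0$, and Lemma 2 applies. ∎

*Remark 1* If $X$ is compact, then under Assumption 1 each $(P_x)$ has a nonempty compact feasible set. The iterates therefore exist and have an accumulation point, and Corollary 1 recovers (Canelas et al 2015, Remark 3). For related methods it was already known that Slater's condition is needed only at the accumulation point, and that Zangwill's theorem can be avoided (Lu 2012; Razaviyayn 2014).

*Remark 2* The observation in Lemma 2 that (1) forces the gradients of $c_i(\cdot,x)$ and $g_i$ to agree at $x$ is taken from (Canelas et al 2015, Remark 2).

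### 2.1 The non-differentiable case

Canelas et al (2015, Remark 4) extend their theorem to non-differentiable data, and the proof above extends too. In this subsection we drop differentiability, keep all convexity and continuity hypotheses, and let $g_1,\dots,g_p$ be locally Lipschitz. KKT points, and so $\Gamma$, are defined with Clarke subdifferentials in place of gradients. For convex functions these are the usual subdifferentials. The additional hypothesis of that paper is:

**Assumption 3** *Every $x\in X$ that is a KKT point of $(P_x)$ is a KKT point of $(P)$.*

Here we quote two calculus rules for finite convex functions $h_1,\dots,h_r$ on $\mathbb R^n$ (Hiriart-Urruty and Lemaréchal 2001, Chapter D, Section 4):

- $\partial(h_1+\rho h_2)(x)=\partial h_1(x)+\rho\,\partial h_2(x)$ for $\rho\ge0$;
- $\partial(\max_j h_j)(x)$ is the convex hull of the union of the sets $\partial h_j(x)$ over the indices $j$ that attain the maximum at $x$.

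**Proposition 1** *In the setting of this subsection, and under Assumptions 1, 2 and 3, the conclusions of Theorem 1 and Corollary 1 hold.*

*Proof* Differentiability was used only in Lemma 2, so it is enough to show that (4) still implies $x\in\Gamma$. Since $c^+(x,x)=0$, inequality (4) says that $x$ minimizes the convex function $f+\rho\max\{0,c_1(\cdot,x),\dots,c_m(\cdot,x)\}$. At $x$ the maximum is attained by the zero function and by the $c_i(\cdot,x)$ with $i\in I(x)$. The two rules give $\theta_i\ge0$ such that

$$
0\in\partial f(x)+\sum_{i\in I(x)}\rho\,\theta_i\,\partial_w c_i(x,x),
$$

where $\partial_w$ refers to the first argument. Thus $x$ is a KKT point of $(P_x)$, and $x\in\Gamma$ by Assumption 3. ∎

*Remark 3* Canelas et al (2015) display the non-differentiable KKT conditions without complementarity. The multipliers just constructed vanish outside $I(x)$, so the proof is valid under either convention.

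### 2.2 Comparison with earlier proofs

Table 1 compares our proof in the differentiable case with the original one and with that of Lu (2012, Theorem 3.4). The latter is a direct argument for the analogue of Corollary 1, for a structured class of problems that allows non-differentiable terms.

**Table 1** Ingredients of the proofs.

| Step | Canelas et al (2015) | Lu (2012) | This paper |
|---|---|---|---|
| Passing to the limiting problem | A limit at strictly feasible points, then a second limit to reach all feasible points | Feasible approximating sequences, built from Robinson's error bound (quoted) | One limit in (3) |
| Existence of multipliers | Multiplier theorem under Slater's condition (quoted) | Multiplier theorem under Slater's condition (quoted) | One first-order expansion of (3) |
| Accumulation points | Zangwill's theorem (quoted) | Monotonicity of the objective | Monotonicity of the objective |

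The multiplier theorem is not used implicitly in our argument. Its differentiable version is a special case of what we prove: if $p=0$ and Slater's condition holds, a minimizer $x$ of $(P)$ belongs to $A(x)$, and Theorem 1(a) gives $x\in\Gamma$.

Two steps common in proofs of that theorem also disappear. The coefficient of $\nabla f(x)$ is $1$ throughout $D$, so there is no degenerate Fritz John multiplier to exclude. The set $D$ is compact, so there is no need to show that a finitely generated cone is closed. Quotients such as $\rho$ are familiar as bounds on multipliers already known to exist, see e.g. (Wang et al 2025, Proposition 2). Here the bound comes first and provides their existence.

## 3 Conclusions

We have proved the descent and closedness theorem of Canelas et al (2015) under its original hypotheses, namely continuous convex upper estimates that are exact at the current point and Slater's condition for the auxiliary problems. For differentiable data the proof consists of one convex combination, one first-order expansion and one limit, and it quotes nothing beyond elementary analysis. The same two lemmas show that accumulation points are KKT points. For non-differentiable data satisfying Assumption 3, only Lemma 2 changes, and two standard subdifferential rules replace its proof.
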